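# Optimal Exponents for Weighted Shallow ReLU Approximation on Arbitrary Convex Bodies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang and Shi studied $L^q$ approximation by shallow ReLU networks on a convex body $K\subset\mathbb R^d$, weighting each neuron by the height of its cap times the $\eta$-th power of the cap's relative volume. For special families of bodies they expressed the optimal exponent through one geometric quantity $\overline\kappa(K)$, and they asked whether this is possible in general. We prove their formula for every convex body, every $1\le q<\infty$ and every $\eta\le1/q$, provided that $d=2$ or $d\not\equiv2\pmod 3$. In the other dimensions we prove it for $q\le\max\{4,2d(d-5)/3\}$ and show that it is never wrong by more than $3/(2d(d+1))$. Some exception is necessary: a smooth body in $\mathbb R^5$ violates the formula for every $q>20$.

**Keywords:** Neural networks; Approximation rates; Convex cones; Discrepancy.

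**MSC codes:** 41A25, 52A20, 68T07.

## 1. Introduction

### 1.1 Shallow Networks and Variation Classes

Random sampling approximates a convex combination of bounded neurons by $n$ of them with $L^2$ error $O(n^{-1/2})$ [6]. For ReLU neurons on a convex body in $\mathbb R^d$, the optimal exponent is the larger number
$$\alpha=\frac{d+3}{2d}.$$
Siegel and Xu [19] established this in $L^2$. Siegel [18] obtained the same rate in the uniform norm, building on Matoušek's discrepancy method [17].

### 1.2 Weights and the Shape of the Domain

DeVore, Nowak, Parhi and Siegel [9] showed that neurons active only on small caps can carry much larger coefficients at no cost in the rate. Yang and Shi [22] introduced the weights $h_z\theta_z^\eta$, where $h_z$ is the height of the cap and $\theta_z$ its relative volume. They found the optimal exponent
$$r_*(K,\eta,q)=\min\Big\{\alpha,\ 1-\frac1q+\frac{1/q-\eta}{\overline\kappa(K)}\Big\}\tag{1.1}$$
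for finite $q\ge2$ in three situations:

- planar bodies and their products with polytopes, when $\eta<1/q$;
- $C^2$ bodies with everywhere positive curvature;
- $C^2$ bodies, or bodies with a positively curved patch, when $q\le Q_d=2+\frac{4d}{(d+1)(d-2)}$.

For an arbitrary body they proved $r_*\le\alpha$, and a lower bound for $r_*$ in which $1-1/q$ is replaced by $\frac12+\frac{Q_d/2-1}{q}$ once $q>Q_d$. They left open whether $\overline\kappa(K)$ determines $r_*$ in general, and what happens for $C^2$ bodies when $q>Q_d$ [22, Section 4].

### 1.3 Main Contributions

*Classification without assumptions on the body.* We prove (1.1) for all convex bodies, all finite $q\ge1$ and all $\eta\le1/q$ in dimensions $2,3,4,6,7,9,10,\dots$. In dimensions $5,8,11,\dots$ we prove it for all bodies up to a threshold in $q$ that grows quadratically with $d$, whereas $Q_d\to2$.

*A counterexample.* In dimension five, $\overline\kappa(K)$ does not determine $r_*$, even among $C^\infty$ bodies.

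Sections 2 and 3 give the definitions and results, Section 4 discusses them, and Section 5 outlines the method. Sections 6–8 contain the proofs.

## 2. Problem Formulation

### 2.1 Errors and Effective Cap Counts

Let $K\subset\mathbb R^d$, $d\ge2$, be a convex body with normalized volume $\mu$ and support function $H_K$. For $z=(\xi,t)$ with $|\xi|=1$ and $-H_K(-\xi)\le t<H_K(\xi)$, put
$$\phi_z(x)=(\xi\cdot x-t)_+,\quad h_z=H_K(\xi)-t,\quad C_z=K\cap\{\xi\cdot x\ge t\},\quad\theta_z=\mu(C_z).$$
Let $\mathcal A_\eta$ consist of the finite sums $\sum c_i\phi_{z_i}$ whose *weighted sum* $\sum|c_i|h_{z_i}\theta_{z_i}^\eta$ is at most one. Let $\Sigma_n$ consist of all shallow ReLU networks with at most $n$ neurons. Define
$$\mathcal E_n=\sup_{f\in\mathcal A_\eta}\inf_{S\in\Sigma_n}\|f-S\|_{L^q(\mu)},\qquad r_*(K,\eta,q)=\sup\{s\ge0:\mathcal E_n=O(n^{-s})\}.$$
These quantities are affine invariants of $K$. So are
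$$\mathcal C_K(\tau)=\frac1\tau\,\mu\Big(\bigcup_{\theta_z\le\tau}C_z\Big),\qquad\overline\kappa(K)=\limsup_{\tau\downarrow0}\frac{\log\mathcal C_K(\tau)}{\log(1/\tau)}.$$
We write $\varepsilon=1/q-\eta\ge0$, with the conventions $0/0=0$ and $\varepsilon/0=\infty$ for $\varepsilon>0$.

### 2.2 Caps as Points of a Cone

Let $\Lambda$ be a *proper cone* (closed, convex, pointed, with nonempty interior) in an $r$-dimensional space $V$. Write $y\le y'$ if $y'-y\in\Lambda$, and denote order intervals by $[y,y']$. For an interior point $w$, let $\|\cdot\|_w$ be the norm with unit ball $[-w,w]$. Distances between interior points always refer to the Thompson metric [20],
$$d_T(w,w')=\log\min\{s:w\le sw',\ w'\le sw\}.$$
Two points of $[e^{-T}w,e^Tw]$ within $e^{-T}/2$ in $\|\cdot\|_w$ have distance less than one. Comparing volumes gives
$$\text{a 1-separated subset of }[e^{-T}w,e^Tw]\text{ has at most }C_re^{2rT}\text{ points.}\tag{2.1}$$
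For a symmetric convex body $P\subset V$ and $0\ne u\in V^*$, Brunn's principle gives
$$|P\cap\{|u|\le t\max\nolimits_P|u|\}|\le rt|P|.\tag{2.2}$$

In our application $V$ is the space of affine functions on $\mathbb R^d$, so $r=d+1$, and $\Lambda$ consists of those that are nonnegative on $K$. We represent a neuron by
$$y_z(x)=1+\frac{H_K(\xi)-\xi\cdot x}{h_z}.$$
Thus $\min_Ky_z=1$, $C_z=K\cap\{y_z\le2\}$ and $\phi_z/h_z=(2-y_z)_+$.

## 3. Main Results

Set
$$k=\Big\lfloor\frac{d+1}3\Big\rfloor,\qquad\Gamma^*_d(q)=1-\frac1q-\frac{k-1}{2k}\Big(1-\frac4q\Big)_+.$$

**Theorem 3.1 (Two-sided bounds).** *For every convex body $K\subset\mathbb R^d$, every $1\le q<\infty$ and every $\eta\le1/q$,*
$$\min\Big\{\alpha,\ \Gamma_d^*(q)+\frac{\varepsilon}{\overline\kappa(K)}\Big\}\le r_*(K,\eta,q)\le\min\Big\{\alpha,\ 1-\frac1q+\frac{\varepsilon}{\overline\kappa(K)}\Big\}.\tag{3.1}$$
*Every exponent below the left side is attained by approximants that use only neurons of the target and do not increase its weighted sum.*

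**Theorem 3.2 (Optimal exponents for arbitrary bodies).** *Formula (1.1) holds for every convex body and every $\eta\le1/q$ if*

1. *$d=2$ or $d\not\equiv2\pmod3$, and $1\le q<\infty$; or*
2. *$d\equiv2\pmod 3$ and $1\le q\le\max\{4,\,2d(d-5)/3\}$.*

*For all other $d$ and finite $q$, the right side of (1.1) exceeds $r_*$ by at most $3/(2d(d+1))$.*

The table lists the upper ends of the ranges of finite $q$ in which (1.1) is established.

| $d$ | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|
| $C^2$ bodies, [22] | $5$ | $18/5$ | $28/9$ | $20/7$ | $27/10$ | $70/27$ |
| All bodies, Theorem 3.2 | $\infty$ | $\infty$ | $4$ | $\infty$ | $\infty$ | $16$ |

**Theorem 3.3 (Failure in dimension five).** *There is a convex body $K\subset\mathbb R^5$ with $C^2$ boundary such that*
$$r_*(K,\eta,q)\le\frac34+\frac1q+7\varepsilon\qquad(1\le q<\infty,\ 0\le\eta\le1/q).$$
*There is also a body with $C^\infty$ boundary for which this holds at $\eta=1/q$, for every finite $q$.*

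## 4. Discussion

*Does $\overline\kappa(K)$ determine the exponent?* It does in the dimensions of Theorem 3.2(1), and it does not in dimension five. Every $C^2$ body in $\mathbb R^5$ has $\overline\kappa=2/3$ [22, Theorem 3.4], and the ball has $r_*=4/5$ for all finite $q\ge5$ and $\eta\le1/q$ [22, Theorem 3.6]. The $C^2$ body of Theorem 3.3 has a smaller exponent when $q>20$ and $\varepsilon$ is small. Letting $q\to\infty$ at $\varepsilon=0$ shows that the gap $3/(2d(d+1))=1/20$ in Theorem 3.2 is best possible for $d=5$.

*Why does $d$ matter modulo three?* The number $k$ is the exponent in a count of heavy neighbourhoods in a cone (Proposition 6.6). The customary exponent for such problems is the Clarkson–Shor value $\lfloor d/2\rfloor$ [8], which also governs the recent kernel decompositions of Huang and Chen [13]. We reach $\lfloor(d+1)/3\rfloor$ because each point sampled from a face removes three dimensions (Lemma 6.4).

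*What remains open?* We do not decide (1.1) for $d=5$ and $4<q\le20$, or for $d=8,11,\dots$ and $q>2d(d-5)/3$. Our error bounds also lose factors $n^{o(1)}$, so they do not replace the bounds without logarithms that [22] proves in certain ranges.

## 5. Proof Overview

We evaluate $N$ neurons at a point $x$ to form a vector $g(x)\in\mathbb R^N$. If these vectors lie near a subspace of dimension $N/8$, the random walk of Lovett and Meka [15] removes many neurons at small cost. Iterating such a step is the scheme of [17, 18].

We construct the subspace in two ways and interpolate. The first groups comparable caps, as in [22], and controls their overlap in $L^2$. It suffices for $q\le4$. The overlap estimate is a close relative of Bampouras's bound for the Hilbert matrix of a convex domain [4, Proposition 3.2]. The link between comparable caps and projective metrics is known; see [1].

The second construction is uniform in $x$ and is the main new ingredient. We show that $k$ samples of a diffuse measure on a cone determine its face up to countably many choices. Compactness and an entropy sum over scales, in the spirit of [12], turn this into a counting bound. That bound yields a small family of index sets from which the neurons active at any $x$ can be assembled.

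The lower bounds use the sign-counting argument of [22], with disjoint central parts of caps in place of disjoint caps. The counterexample uses the quadratic lifting of point–line incidences to $\mathbb R^5$, familiar from Erickson's work on halfspace emptiness [10].

## 6. Proofs of the Upper Bounds on the Error

Unless stated otherwise, constants in this section do not depend on $K$.

### 6.1 Comparable Caps and Their Overlap

Let $c_z$ be the centroid of $C_z$, and put $C_z^\delta=\delta c_z+(1-\delta)C_z$. Recall that a nonnegative affine function on a $j$-dimensional convex body is at most $j+1$ times its value at the centroid.

**Lemma 6.1.**

(a) *For $s\ge1$ we have $\mu\{y_z\le s\}\le s^d\theta_z$. Every affine $y$ satisfies $|y|\le2(\max_{C_z}|y|)\,y_z$ on $K$.*

(b) *If $C_z^\delta$ meets $C_{z'}$, then $y_{z'}\le4(d+1)\delta^{-1}y_z$.*

(c) *There is $R_d$ such that $d_T(y_z,y_{z'})<R_d$ whenever $C_z^{1/2}$ meets $C_{z'}$ and $\theta_{z'}\le2\theta_z$.*

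*Proof.* (a) Take $p\in K$ with $y_z(p)=1$. If $y_z(x)\le s$, then $x'=p+(x-p)/s\in C_z$ and $y(x)=sy(x')-(s-1)y(p)$. Both claims follow.

(b) At a common point $x$ we have $2\ge y_{z'}(x)\ge\delta y_{z'}(c_z)\ge\frac\delta{d+1}\max_{C_z}y_{z'}$. Now apply (a).

(c) By (a) and (b), both caps lie in a set $P=K\cap\{y_{z'}\le C\}$ with $\mu(P)\le C'\theta_z$. Let $M=\max_Py_z$ and suppose $M>2$. The homothet of $P$ with ratio $1-2/M$ about a maximizer misses $C_z$. Hence $\theta_z\le(2d/M)\mu(P)$, so $M$ is bounded. Part (a) gives $y_z\le2My_{z'}$. ∎

**Corollary 6.2.** *A 1-separated set of points $y_z$ with $\tau/2<\theta_z\le\tau$ has at most $C\,\mathcal C_K(\tau)$ elements. Moreover, there are at least $c\,\mathcal C_K(\tau)$ caps $C_i$ of measure $\tau$ with $C_i^{1/2}\cap C_j=\varnothing$ for $i\ne j$.*

*Proof.* In an $R_d$-separated family, the sets $C_z^{1/2}$ are disjoint and have measure at least $2^{-d-1}\tau$. Together with (2.1), this proves the first claim.

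For the second, take a maximal $R_d$-separated family $(y_j)$ with $\theta_j=\tau$. Every cap of measure at most $\tau$ lies in a cap of measure $\tau$, and hence in some set $\{y_j\le2e^{R_d}\}$. Each such set has measure $O(\tau)$. ∎

**Lemma 6.3.** *If $y_j=y_{z_j}$, $1\le j\le m$, are 1-separated, then*
$$\int_K\Big(\sum_j\mathbf 1_{\{y_j\le s\}}\Big)^2d\mu\le C_{d,s}\sum_j\theta_{z_j}.$$

*Proof.* Assume $|K|=1$, and identify $V$ with $\mathbb R^r$ by $y(x)=y\cdot(x,1)$. Let
$$P_j=y_j+\{y:|y|\le1/10\text{ on }C_{z_j}\}.$$
By Lemma 6.1(a), $P_j\subset[\frac45y_j,\frac65y_j]$, so these sets are disjoint. The product $|P_j||C_{z_j}|$ is an affine invariant of the cap, and John's theorem bounds it below. We may therefore choose smooth probability densities $f_j$ supported in $P_j$ with $\|f_j\|_2^2\le C\theta_{z_j}$.

Put $f=\sum f_j$ and $F(X)=\int f(y)e^{-X\cdot y}dy$. Let $\Omega$ be the cone over $K\times\{1\}$. For a unit vector $X\in\Omega$, the entire function $t\mapsto F(tX)$ decays rapidly in $\operatorname{Re}t\ge0$. Rotating the contour gives
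$$\int_0^\infty F(tX)^2t^{r-1}dt\le\int_0^\infty|\widehat f(tX)|^2t^{r-1}dt.$$
Integrating over $X$ and using Plancherel's theorem, we obtain $\int_\Omega F^2\le C\sum\theta_{z_j}$. Finally, $F(t(x,1))\ge e^{-2s}\sum_j\mathbf 1_{\{y_j(x)\le s\}}$ for $x\in K$ and $\frac12\le t\le1$. ∎

### 6.2 Faces Determined by Samples

In Sections 6.2 and 6.3 the space $V$ and the cones are arbitrary. Fix $A\ge1$ and $0<a\le1$. A compactly supported probability measure $\nu$ on $V$ is *diffuse* if
$$\nu\{|u|<t\max\nolimits_{\operatorname{supp}\nu}|u|\}\le At^a\qquad(u\in V^*,\ t>0).\tag{6.1}$$
This is a global version of the decay condition in [14]. It is preserved by linear maps. It is also preserved by weak limits with uniformly bounded supports, since the set in (6.1) is open and the maximum is lower semicontinuous in $\nu$.

Write $\bar\nu$ for the barycenter. If $\nu$ lives on a closed convex cone, then (6.1), applied to functionals in the dual cone, gives
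$$\operatorname{supp}\nu\subset[0,A'\bar\nu],\qquad A'=2(2A)^{1/a}.\tag{6.2}$$
When $\nu$ is random, its *samples* are points that are conditionally independent with law $\nu$.

**Lemma 6.4.** *Let $\dim V=r\ge3$, let $\Xi\subset V^*$ be a closed convex cone with nonempty interior, and put $G(y)=\{u\in\Xi:u(y)=0\}$. Let $y$ be a sample of a random diffuse measure $\nu$ on the dual cone $\Xi^*$. Conditionally on almost every value of the ray $\mathbb R_+y$, there are countably many subspaces of codimension three such that, almost surely, $G(\bar\nu)$ equals $G(y)$ or lies in one of them.*

Two of the three dimensions come from $y$ and a tangent direction, as in the theorem of Anderson and Klee [2]. Diffuseness supplies the third.

*Proof.* *Step 1. Typical points.* If $\nu=\delta_0$, then $G(\bar\nu)=G(y)$. Otherwise $\nu\{0\}=0$. Fix $u_0\in\operatorname{int}\Xi$ and project $\nu$ and $y$ radially onto the compact convex set $D=\Xi^*\cap\{u_0=1\}$. Choose a Euclidean norm with $\operatorname{diam}D\le1$. The projection preserves
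$$G_\nu:=G(\bar\nu)=\bigcap_{y'\in\operatorname{supp}\nu}G(y').$$
It also preserves the bound $\nu\{|u|\le t\}=O(t^a)$ for each $u$ that does not vanish on the whole support.

The map $y\mapsto G(y)\cap\{|u|\le1\}$ is upper semicontinuous, hence Borel. By Lusin's theorem, countably many compact sets on which it is continuous cover almost every $y$. Fix one such set $Y\subset D$.

Let $B_j$ be the closed ball of radius $2^{-j}$ about $y$, and let $\Delta_j=\log(\nu(B_j)/\nu(B_{j+1}))$. Partitioning the $(r-1)$-dimensional set $D$ into cubes of diameter $2^{-j-1}$ shows that
$$\int e^{\Delta_j}d\nu(y)\le C,\qquad\nu\{y:\nu(B_j)<2^{-rj}\}\le C2^{-j}.$$
Let $\mathbb P_y$ denote probability conditional on $y$. By Fatou's lemma, almost every $y\in Y$ satisfies
$$\liminf_{J\to\infty}\frac1J\sum_{j<J}\mathbb E_y\Delta_j^2<\infty.\tag{6.3}$$
By the Borel–Cantelli lemma and the Besicovitch density theorem, for almost every $y\in Y$ we also have, $\mathbb P_y$-almost surely,
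$$\nu(B_j)\ge2^{-rj}\text{ for large }j,\qquad\nu(B_j\setminus Y)=o(\nu(B_j)).\tag{6.4}$$
In particular $G_\nu\subset G(y)$.

Fix such a $y$ and an event $\Omega\subset\{G_\nu\ne G(y)\}$ with $\mathbb P_y(\Omega)>0$. By exhaustion, it suffices to find one subspace of codimension three that contains $G_\nu$ on a part of $\Omega$ of positive probability.

Take $\bar u$ in the relative interior of $G(y)$. On $\Omega$ we have $\bar u\notin G_\nu$, so
$$\nu\{\bar u\le t\}\le Ct^a,\qquad\text{and hence}\quad\nu(B_j)\le C2^{-aj}.\tag{6.5}$$
After shrinking $\Omega$, we may assume that (6.4) and (6.5) hold uniformly on it.

*Step 2. A tangent direction.* Each $u\in G(y)$ is a limit of elements $u'\in G(y')$ as $y'\to y$ in $Y$. Since $u'(y'-p)\le0$ for $p\in D$,
$$u(y'-p)\le o(1)\,|y'-p|\quad\text{uniformly in }p\in D.\tag{6.6}$$
By (6.4) and (6.5), $y$ is an accumulation point of $Y$. Taking $p=y$ in (6.6) shows that $G(y)$ annihilates every limit $\mathbf t$ of the directions $(y'-y)/|y'-y|$.

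If the annihilator of $G(y)$ has dimension at least three, we are done. Otherwise it equals $\operatorname{span}\{y,\mathbf t\}$. For $y'\in Y$ write
$$y'-y=s(y')\,\mathbf t+\mathbf n(y'),\qquad\mathbf n(y')\perp\mathbf t.$$
Then $\mathbf n(y')=o(|y'-y|)$. For $u\in G(y)$ we have $0\le u(\mathbf n(y'))=u(y')\le C_u\bar u(y')$, and these functionals separate the points of $\ker u_0\cap\mathbf t^\perp$. Therefore
$$|\mathbf n(y')|\asymp\bar u(y').\tag{6.7}$$

*Step 3. Scales shared by many measures.* Call $j$ *good* if $\Delta_j\ge a/4$. By (6.5), on $\Omega$ the good indices $j<J$ contribute at least $aJ/4$ to $\sum_{j<J}\Delta_j$ when $J$ is large. The Cauchy–Schwarz inequality and (6.3) give
$$\limsup_{J\to\infty}\frac1J\sum_{j<J}\mathbb P_y(\Omega,\ j\text{ good})>0.$$
For large good $j$, (6.4) gives $\nu(Y\cap B_j\setminus B_{j+1})\ge c2^{-rj}$. By (6.5), a part of this set of positive measure satisfies $\bar u\ge c'2^{-rj/a}$. Let $\Omega_j\subset\Omega$ be the event that $\nu$ charges
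$$Y\cap(B_j\setminus B_{j+1})\cap\{s>0,\ \bar u\ge c'2^{-rj/a}\}.\tag{6.8}$$
After replacing $\mathbf t$ by $-\mathbf t$ if necessary, we have $\mathbb P_y(\Omega_j)\ge c''>0$ for all $j$ in a set $\mathcal J$ of positive upper density.

Put $\varphi_j=\max\{\bar u(y'):y'\in Y\cap B_j,\ s(y')\ge0\}$. This sequence is nonincreasing, and $\varphi_J\ge c'2^{-rJ/a}$ for $J\in\mathcal J$. Hence $\sum_{j\le J-2}\log(\varphi_j/\varphi_{j+2})=O(J)$ for $J\in\mathcal J$. It follows that $\varphi_j\le C\varphi_{j+2}$ on an infinite set $\mathcal J'\subset\mathcal J$.

Let $y_j'$ attain $\varphi_{j+2}$. After thinning $\mathcal J'$, the directions $\mathbf n(y'_j)/|\mathbf n(y_j')|$ converge to a vector $\mathbf n_\infty$. This vector does not depend on $\nu$.

*Step 4. The third direction.* With probability at least $c''$, the event $\Omega_j$ occurs for infinitely many $j\in\mathcal J'$. Fix such a $\nu$ and any $u\in G_\nu$. For those $j$, choose $y_j''\in\operatorname{supp}\nu$ in the set (6.8).

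For large $j$, the ratio $\vartheta=s(y_j')/s(y_j'')$ lies in $[0,1]$. Thus $p=y+\vartheta(y_j''-y)$ belongs to $D$, and $u(p)=0$. Moreover, $y_j'-p=\mathbf n(y_j')-\vartheta\mathbf n(y_j'')$ has length $O(|\mathbf n(y_j')|)$, by (6.7) and $\varphi_j\le C\varphi_{j+2}$. Now (6.6) gives
$$0\le u(\mathbf n(y_j'))=u(y_j'-p)=o(|\mathbf n(y_j')|).$$
So $G_\nu$ annihilates the three independent vectors $y,\mathbf t,\mathbf n_\infty$. ∎

**Proposition 6.5.** *Let $\nu$ be a random diffuse measure on a closed convex cone $\Lambda$ of dimension at most $3k+2$, and let $\mathbf y$ consist of $k$ samples. Almost surely, the conditional law of $\bar\nu$ given $\mathbf y$ is carried by the relative interiors of countably many faces of $\Lambda$.*

*Proof.* We first prove the following by induction on $k$. If $\Xi\subset V^*$ is a closed convex cone of dimension at most $3k+2$ and $\nu$ lives on $\Xi^*$, then $G(\bar\nu)$ has a purely atomic law given $k$ samples.

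Cones of dimension at most two have finitely many faces, which includes the case $k=0$. Otherwise pass to $V/\Xi^\perp$ and apply Lemma 6.4 to the first sample $y$. Condition on its ray, and on which of the countably many alternatives occurs first in the list. The other $k-1$ points are still samples of $\nu$. The alternative $G(\bar\nu)=G(y)$ determines $G(\bar\nu)$. Under an alternative $G(\bar\nu)\subset S$, the induction hypothesis applies to $\Xi\cap S$. Further conditioning on $y$ itself preserves atomicity.

Now we induct on $\dim\Lambda$. Assume that $\Lambda$ spans $V$, take $\Xi=\Lambda^*$, and condition on $G=G(\bar\nu)$. Since $G$ is a function of $\nu$, the points $\mathbf y$ remain samples. If $G=\{0\}$, then $\bar\nu$ is interior. Otherwise $\nu$ lives on the face $\Lambda\cap G^\perp$, which has smaller dimension. Hence the assertion holds given $(G,\mathbf y)$. Given $\mathbf y$, only countably many values of $G$ occur, so it also holds given $\mathbf y$. ∎

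### 6.3 Counting Diffuse Measures

**Proposition 6.6.** *Let $\Lambda$ be a proper cone of dimension $r\le3k+2$ with interior point $o$. Let $\omega$ be a probability measure on $\Lambda$, and let $T\ge1$, $0<t\le1$ and $\zeta>0$. The barycenters in $[e^{-T}o,o]$ of all diffuse measures $\nu\le\omega/t$ can be covered by $Ce^{\zeta T}t^{-k}$ balls of radius $2$. The constant depends only on $r,k,A,a,\zeta$.*

*Proof.* A *configuration* consists of a proper cone of dimension $r$, an interior point $o$, a maximal 1-separated net of the interior, and a random diffuse measure $\nu$ on the cone with $\bar\nu\le o$. Let $\mathbf y$ be $k$ samples, and let $Z_s$ be a measurably chosen net point within distance one of $\bar\nu+e^{-s}o$. By (2.1), $Z_s$ takes at most $e^{C(s+1)}$ values. We denote Shannon entropy by $H$.

*Step 1. One scale.* We claim that for every $s_0$ there is $s_1$ such that each configuration has an integer $s\in[s_0,s_1]$ with $H(Z_s\mid\mathbf y)\le\zeta s$.

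Suppose not, and let the $i$-th configuration fail for all $s\in[s_0,i]$. Normalize so that the Euclidean unit ball $\mathbb B$ is the John ellipsoid of $[-o_i,o_i]$. Then $o_i+\mathbb B\subset\Lambda_i$, and the supports are uniformly bounded by (6.2). Along a subsequence, the cones converge to a closed convex cone $\Lambda$, and the random measures converge in law to a random diffuse measure on $\Lambda$. The joint laws of $(\bar\nu,\mathbf y)$ converge too.

Consider the limit. If $v$ lies in the relative interior of a face, then $[v/2,2v]$ is a neighbourhood of $v$ in that face. By Proposition 6.5, the conditional law of the barycenter given $\mathbf y$ almost surely charges $[\bar\nu/2,2\bar\nu]$. Fix $\delta>0$. Draw many independent points from this conditional law, and then fix the auxiliary randomness. This produces measurable functions $f_1,\dots,f_M$ such that, with probability greater than $1-\delta$, some $j$ satisfies
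$$2\bar\nu-f_j(\mathbf y)\in\Lambda,\qquad2f_j(\mathbf y)-\bar\nu\in\Lambda.\tag{6.9}$$
By Lusin's theorem we may take the $f_j$ continuous.

Fix $s\ge s_0$. In the $i$-th configuration, with $i$ large, there is with probability greater than $1-\delta$ an index $j$ for which both vectors in (6.9) lie within $e^{-s}$ of $\Lambda_i$. Adding $e^{-s}o_i$ moves them into $\Lambda_i$, so
$$d_T\big(\bar\nu+e^{-s}o_i,\ f_j(\mathbf y)+e^{-s}o_i\big)\le\log2.$$
In that case $Z_s$ belongs to a list of $CM$ points determined by $\mathbf y$. Therefore
$$H(Z_s\mid\mathbf y)\le\log(2CM)+C\delta(s+1).$$
Choosing $\delta$ small and then $s$ large gives a contradiction.

*Step 2. All scales.* Let $h(T)$ be the supremum of $H(Z_T\mid\mathbf y)$ over all configurations. Given a configuration and $T\ge s_1$, take $s$ from Step 1 and condition on $Z_s=w$. This gives a new configuration with base point $o'=ew$, and
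$$\bar\nu+e^{-T}o\le\bar\nu+e^{s-T}o'\le(1+e^2)(\bar\nu+e^{-T}o).$$
So the new $Z_{T-s}$ determines the old $Z_T$ up to boundedly many choices. The chain rule gives
$$h(T)\le\max_{s_0\le s\le s_1}\{\zeta s+C_r+h(T-s)\}.$$
Taking $s_0\ge C_r/\zeta$, we obtain $h(T)\le2\zeta T+C$.

*Step 3. Counting.* Suppose the measures in the statement give $M$ distinct values of $Z_T$. The balls of radius $2$ about these values cover the barycenters. Pick one measure for each value, and let $\nu$ be uniform among them. Since $\nu^{\otimes k}\le t^{-k}\omega^{\otimes k}$, the mutual information between $\nu$ and $\mathbf y$ is at most $k\log(1/t)$. Hence $\log M\le h(T)+k\log(1/t)$. It remains to replace $\zeta$ by $\zeta/2$. ∎

### 6.4 A Decomposition of the Active Neurons

We return to the cone of affine functions, where $r=d+1\le3k+2$. Neurons are indexed by $i$, and $y_i=y_{z_i}$. Vectors indexed by a subset are extended by zero.

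**Proposition 6.7.** *Suppose $|I|\le N$ and $\{y_i:i\in I\}$ has diameter at most $C_0\log N$. For each $\zeta>0$ there are finitely many sets $I_w\subset I$ and subspaces $\mathcal P_w\subset\mathbb R^{I_w}$ of dimension at most $CN^\zeta$ with these properties.*

1. *For $0<t\le1$, at most $CN^\zeta t^{-k}$ indices $w$ satisfy $|I_w|\ge t|I|$.*
2. *For each $x\in K$ there are at most $CN^\zeta$ vectors $p_j\in\mathcal P_{w_j}$ such that $\|p_j\|_\infty\le2$, $y_i(x)\le C$ for all $i\in I_{w_j}$, and*
$$\Big|1-\sum_jp_j(i)\Big|\le N^{-2}\quad\text{whenever }y_i(x)\le3.$$

*Here $C$ depends only on $d,C_0,\zeta$.*

*Proof.* For bounded $N$, singletons suffice. So let $N$ be large and $\zeta\le1$. It is enough to obtain the bounds with $N^{O_d(\zeta)}$ in place of $N^\zeta$. Put $T=2C_0\log N$ and $R=N^\zeta$, and choose $o$ with $y_i\in[e^{-T}o,o]$ for all $i$. The exponent $a\le1/2$ will be fixed in Step 3.

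*Step 1. Diffuse pieces.* Let $E$ be the John ellipsoid of $\frac12e^{-T}[-o,o]$. For nonempty $B\subset I$, let $\nu_B$ be the average of the uniform laws on the sets $y_i+E$, $i\in B$. Put $P_B=\operatorname{conv}(\pm\operatorname{supp}\nu_B)$, so that $E\subset P_B\subset2[-o,o]$.

In the manner of the two-ends reduction [21], choose $B'\subset B$ maximizing $|B'|\,|P_{B'}|^{-2a}$. Then $|B'|\ge ce^{-2arT}|B|$.

The measure $\nu_{B'}$ is diffuse with $A=A(r)$. To see this, normalize $\max_{P_{B'}}|u|=1$ and let $t<1$. If $\max_E|u|>\sqrt t$, each set $y_i+E$ has a fraction $O(\sqrt t)$ of its volume in $\{|u|<t\}$. Otherwise, the sets $y_i+E$ that meet this slab lie in $\{|u|\le3\sqrt t\}$. By (2.2) and maximality, there are at most $(3r\sqrt t)^{2a}|B'|$ of them.

Removing $B'$ and repeating, we partition any $B$ into at most $L=Ce^{2arT}\log N$ *pieces* with diffuse measures.

*Step 2. The sets $I_w$.* Let $w$ range over a maximal 1-separated subset of $[e^{-T}o,o]$, and put $B(w)=\{i:y_i\le e(r+1)w\}$. For nonempty $B$, let $w_B$ be a net point within distance one of the centroid of $\operatorname{conv}\{y_i:i\in B\}$. The centroid inequality gives $B\subset B(w_B)$.

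Fix an integer $p\ge4/\zeta$. Call a smooth $F:V\to[0,1]$ *$(w,D)$-smooth* if $|\partial_h^jF|\le(D\|h\|_w)^j$ for all $h\in V$ and $1\le j\le p$. The constants $D$ add under products. A $(w,D)$-smooth function is $(w',sD)$-smooth whenever $w'\le sw$.

For a piece with barycenter $v$, choose a $(v,C)$-smooth function $\chi_v$ that equals one for $\|y\|_v\le A'$ and vanishes for $\|y\|_v\ge C$. By (6.2), $\chi_v(y_i)=1$ on the piece. Call $v$ *far* from $w$ if $w\not\le Rv$.

Partition each $B(w)$ into pieces once and for all. Let $S_w$ be the set of their barycenters that are far from $w$, and let $I_w$ be the union of the other pieces. The vector
$$\pi_w(i)=\mathbf 1_{B(w)}(i)\prod_{v\in S_w}(1-\chi_v(y_i))$$
is supported on $I_w$.

If $|I_w|\ge t|I|$, some piece $B'\subset I_w$ satisfies $\nu_{B'}\le(L/t)\nu_I$. Its barycenter lies within distance $\log R$ of $w$. By Proposition 6.6 and (2.1), the number of such $w$ is at most
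$$CN^\zeta R^{2r}(L/t)^k.\tag{6.10}$$

*Step 3. Expansion.* A *term at $w$* is the restriction to the points $y_i$ of a function
$$\pm F\prod_{v\in S}(1-\chi_v),$$
where $|S|\le L$, the function $F$ is $(w,D)$-smooth, and $F(y_i)=0$ for $i\notin B(w)$.

Absorb into $F$ the factors whose $v$ is not far from $w$. The resulting function $F'$ is $(w,D+CLR)$-smooth. Apply the identity
$$\prod_l(1-\chi_l)=1-\sum_l\chi_l\prod_{l'<l}(1-\chi_{l'})$$
to the remaining product and to the product defining $\pi_w$. This writes the term as $\pm F'\pi_w$ plus at most $2L$ summands
$$\pm F'\chi_v\prod_{v'\in S'}(1-\chi_{v'}),\qquad v\text{ far from }w,\quad|S'|\le L.$$

For a nonzero summand, let $B=\{i:F'(y_i)\chi_v(y_i)\ne0\}$ and $w'=w_B$. Then $w'\le Cw$ and $w'\le Cv$. So the summand is a term at $w'$, with smoothness constant $C(D+LR)$. Since $v$ is far from $w$, some $x'\in K$ satisfies $v(x')<w(x')/R$. Hence
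$$[-w',w']\subset C[-w,w]\cap\{y:|y(x')|\le Cw(x')/R\}.$$
By (2.2), $|[-w',w']|\le R^{-1/2}|[-w,w]|$ for large $N$.

These volumes range over a factor of at most $e^{rT}$. Repeating the expansion therefore stops after at most $J=\lceil4rC_0/\zeta\rceil+1$ generations. Since $J$ does not depend on $a$, we can fix $a$ so small that $(2L)^{J+1}\le N^\zeta$. Property 1 now follows from (6.10).

*Step 4. Polynomial approximation.* Take a smooth $\chi:\mathbb R\to[0,1]$ equal to one on $[-3,3]$ and supported in $[-4,4]$. Fix $x$ for which $B=\{i:y_i(x)\le4\}$ is nonempty; for other $x$ there is nothing to prove. Then $w_B(x)\le4e$, so $y\mapsto\chi(y(x))$ is a term at $w_B$ with $D=O(1)$. Step 3 gives
$$\chi(y_i(x))=\sum_j\pm F_j(y_i)\,\pi_{w_j}(i).$$
There are at most $N^\zeta$ summands, each $F_j$ is $(w_j,CN^{2\zeta})$-smooth, and $w_j(x)\le C$.

For each $w$, divide $\{\|y\|_w\le e(r+1)\}$ into $CN^{3r\zeta}$ cells of $\|\cdot\|_w$-diameter at most $N^{-3\zeta}$. Let $\mathcal P_w$ consist of the products of $\pi_w$ with piecewise polynomials of degree less than $p$ on these cells. Taylor's formula approximates each $F_j$ within $CN^{-p\zeta}\le N^{-3}$. This proves property 2. ∎

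### 6.5 Approximation by Subspaces

Fix a smooth function $\sigma$ with $\sigma(t)=t_+$ for $|t|\ge1$. Put $\sigma_\lambda(t)=\lambda\sigma(t/\lambda)$ for $0<\lambda\le1$, and $\sigma_\lambda=0$ for $\lambda>1$. Let $\rho_\lambda(t)=t_+-\sigma_\lambda(t)$. Both $\sigma_\lambda$ and $\rho_\lambda$ vanish for $t\le-1$. Distances to subspaces are Euclidean.

**Lemma 6.8.** *Let $f_i$, $i\in B$, be affine functions with $|f_i|\le s$ on a compact convex set $P\subset\mathbb R^d$. Constants below may depend on $s$ and $\zeta$.*

(a) *For every real $n>0$, some subspace $W$ of dimension at most $Cn\log^d(n+2)$ satisfies*
$$\operatorname{dist}\big((\rho_\lambda(f_i(x)))_i,W\big)\le C|B|^{1/2}n^{-1/(2d)}\min\{\lambda,n^{-1/d}\}\qquad(x\in P).$$

(b) *For $\zeta>0$ and $N\ge2$, some subspace of dimension at most $CN^\zeta\lambda^{-d}$ approximates every vector $(\sigma_\lambda(f_i(x)))_i$, $x\in P$, within $CN^{-2}$ in each coordinate.*

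*Proof.* By John's theorem in the affine hull of $P$, we may assume that $P$ has bounded diameter and that the gradients of the $f_i$ are bounded. For (b), use Taylor polynomials in $x$ of a sufficiently large fixed degree on cubes of side $\lambda N^{-\zeta/d}$.

For (a), take $W=0$ if $n<1$. Otherwise let $\omega$ be the average of $\delta_0$ and the uniform law on $[-\lambda,\lambda]$. On an interval $[t,t']$, the left derivative of $\rho_\lambda$ oscillates by at most $C\omega([t,t'))$. If $\lambda\le1$, then $\rho_\lambda$ itself oscillates by at most $C\lambda\,\omega([t,t'))$.

Consider the random halfspace $\{f_i>t\}$, with $i$ uniform in $B$ and $t$ of law $\omega$. By the epsilon-net theorem [11], there are $Cn^{1/d}\log(n+2)$ halfspaces that separate every pair of points separated with probability greater than $n^{-1/d}$. Together with a grid of mesh $n^{-1/d}$, they divide $P$ into $Cn\log^d(n+2)$ cells.

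For $x,x'$ in one cell, let $\omega_i$ be the $\omega$-measure of the half-open interval between $f_i(x)$ and $f_i(x')$. Then $\sum\omega_i^2\le\sum\omega_i\le|B|n^{-1/d}$. The first-order expansion at $x'$ has coordinate errors $O(n^{-1/d}\omega_i)$. For $\lambda\le1$, the zeroth-order expansion has errors $O(\lambda\omega_i)$. Let $W$ be spanned by the coefficient vectors of these expansions, at one point $x'$ in each cell. ∎

From now on, let $\gamma=\min\{\alpha,\Gamma_d^*(q)\}$. Note that $1-\gamma\ge1/q$.

**Proposition 6.9.** *Let $I$ be as in Proposition 6.7. Suppose it is partitioned into $m$ groups with sizes in $[b,2b)$, each within distance one of a central neuron. Suppose the centers are 1-separated and their caps have measures in $[\tau/2,\tau]$. Put $g(x)=((2-y_i(x))_+)_{i\in I}$. For every $\zeta>0$ there is a subspace $W$ with $\dim W\le|I|/8$ and*
$$\|\operatorname{dist}(g,W)\|_q\le C_{d,q,C_0,\zeta}\,N^\zeta\,\tau^{1/q}\,b^{1-\alpha}m^{1-\gamma}.$$

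*Proof.* We write $\lessapprox$ for an inequality up to a factor $CN^{\zeta'}$, where $\zeta'>0$ can be prescribed and $C$ does not depend on a parameter $\Theta\ge1$. We construct $W$ with $\dim W\lessapprox|I|/\Theta$ and error $\lessapprox\Theta\tau^{1/q}b^{1-\alpha}m^{1-\gamma}$. Taking $\Theta$ to be a large multiple of $N^{\zeta'}$ then proves the proposition.

Put $\lambda=(\Theta/b)^{1/d}$ and split $g=g^\sigma+g^\rho$ using $\sigma_\lambda$ and $\rho_\lambda$. Let $M(x)$ count the centers $y$ with $y(x)\le s$, where $s$ is a sufficiently large constant. Lemma 6.3 gives $\int M^2d\mu\le Cm\tau$. We take $W$ to be the sum of all the subspaces below, and write $\Delta(x)=\operatorname{dist}(g(x),W)$. Note that $\Delta=0$ where $M=0$.

*Step 1. Approximation within groups.* For a group with center $y$, the corresponding coordinates of $g^\sigma$ and $g^\rho$ vanish outside $K\cap\{y\le3e\}$. On this set, apply Lemma 6.8(b) to $g^\sigma$, and Lemma 6.8(a) with $n=b/\Theta$ to $g^\rho$. The total dimension is $\lessapprox|I|/\Theta$. Since $1-\alpha=\frac12-\frac3{2d}$, we obtain $\Delta\le C\Theta b^{1-\alpha}M^{1/2}$. As $M$ is integer valued,
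$$\|\Delta\|_q\le C\Theta b^{1-\alpha}(m\tau)^{1/q}\qquad(q\le4).\tag{6.11}$$
This settles the case $q\le4$.

*Step 2. A uniform estimate.* Apply Proposition 6.7, and put $n_w=|I|(|I_w|/|I|)^k$. Summing property 1 over dyadic $t$ gives $\sum_wn_w\lessapprox|I|$.

For each nonempty $I_w$, apply Lemma 6.8(a) with $n=n_w/\Theta$ on the set $\{x\in K:y_i(x)\le C\text{ for all }i\in I_w\}$. Add to $W$ all coordinatewise products of the resulting subspace with $\mathcal P_w$. The added dimension is $\lessapprox|I|/\Theta$.

By property 2, $g^\rho(x)=\sum_jp_jg^\rho(x)+O(N^{-2})$ in each coordinate. Put $u_w=\max\{1,n_w/b\}\in[1,2m]$. A summand with index $w$ has distance from $W$ at most
$$C\Theta|I_w|^{1/2}n_w^{-1/(2d)}(bu_w)^{-1/d}\le C\Theta\,b^{1-\alpha}\,m^{\frac{k-1}{2k}}\,u_w^{\frac1{2k}-\frac3{2d}}.\tag{6.12}$$
Here we used $|I_w|=|I|^{1-1/k}n_w^{1/k}$, $n_w\le bu_w$ and $k\le d$. The part $g^\sigma$ was already approximated in Step 1. Consequently,
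$$\|\Delta\|_\infty\lessapprox\Theta b^{1-\alpha}m^\beta,\qquad\beta=\max\Big\{\frac{k-1}{2k},\,1-\alpha\Big\}.$$

*Step 3. Interpolation.* For $q>4$, this bound and (6.11) at exponent $4$ give
$$\|\Delta\|_q\lessapprox\Theta\,\tau^{1/q}b^{1-\alpha}m^{1/q+(1-4/q)\beta}.$$
If $3k\ge d$, then $\beta=\frac{k-1}{2k}$ and the exponent of $m$ equals $1-\Gamma_d^*(q)$. If $3k<d$ and $d\ge7$, then $\beta=1-\alpha\ge\frac14$ and the exponent is at most $1-\alpha$.

The only remaining case is $d=4$, where $k=1$. Here $n_w=|I_w|\le2bM(x)$ for every $w$ used at $x$. So (6.12) gives $\Delta\lessapprox\Theta b^{1-\alpha}M^{1/8}$. Since $M^{q/8}\le m^{(q/8-1)_+}M^2$, we obtain the exponent $\max\{1/q,1/8\}=1-\gamma$. ∎

### 6.6 Network Compression

Put $\hat g_i=\theta_i^{-1/q}(2-y_i)_+$, so that $\|\hat g_i\|_q\le1$.

**Proposition 6.10.** *Let $F=\sum_{i=1}^Na_i\hat g_i$ with $\sum|a_i|\le1$. Suppose the points $y_i$ contain no 1-separated set with more than $m$ elements. If $N\ge N_0(d,q,\zeta)$, the coefficients can be changed so that at least $N^{1-\zeta}$ of them vanish, both $\sum|a_i|$ and the weighted sum are preserved, and $F$ changes in $L^q$ by at most*
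$$N^{\zeta-\alpha}\min\{m,N\}^{\alpha-\gamma}.$$

*Proof.* It suffices to prove this with $O(\zeta)$ in place of $\zeta$.

*Step 1. Separated clusters.* At least $N/2$ indices have $|a_i|\le2/N$. Group them around a maximal 1-separated subset. For some dyadic $b$, the groups with sizes in $[b,2b)$ contain at least $cN/\log N$ indices. Keep only these groups.

Put $\delta=N^{-2q}$ and $R_0=\log(4(d+1)/\delta)+3$. We cluster the centers by ball growing [3]. Starting from one center, increase the radius in steps of $R_0$ until a further step multiplies the number of enclosed centers by at most $N^\zeta$. This takes at most $1/\zeta$ steps. Keep the inner ball as a cluster, discard the surrounding shell, and repeat with the remaining centers.

At least a fraction $N^{-\zeta}$ of the groups survives. Each cluster has diameter $O(\log N)$, so by Lemma 6.1(a) its cap measures vary by a factor $N^{O(1)}$. In each cluster, keep a fraction $c/\log N$ of the groups whose central caps have measures within a factor of two.

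Let $I$ be the set of remaining indices, and let $m_c$ be the number of groups in cluster $c$. Then $m'=\sum m_c\le\min\{m,N\}$ and $bm'\asymp|I|\ge N^{1-2\zeta}$.

*Step 2. A subspace.* Apply Proposition 6.9 to each cluster and multiply coordinate $i$ by $\theta_i^{-1/q}$. Let $W\subset\mathbb R^I$ be the direct sum of the resulting subspaces.

By Lemma 6.1(b), the sets $U_c=\bigcup_{i\in c}C_i^\delta$ are disjoint. Off $U_c$, approximate the coordinates of cluster $c$ by zero. This costs at most $N(d\delta)^{1/q}\le d/N$ in $L^q$ altogether. Since $q(1-\gamma)\ge1$,
$$\|\operatorname{dist}(\hat g,W)\|_q\le CN^\zeta b^{1-\alpha}\Big(\sum_cm_c^{q(1-\gamma)}\Big)^{1/q}+\frac dN\le N^{1-\alpha+O(\zeta)}(m')^{\alpha-\gamma}.$$

*Step 3. Partial coloring.* We use the walk of [15]. Let $U\subset\mathbb R^I$ be the orthogonal complement of the vectors $(a_iv_i)_i$ with $v\in W$, together with $(|a_i|)_i$ and $(|a_i|\theta_i^{-\varepsilon})_i$. Then $\dim U\ge\frac34|I|$.

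Run Brownian motion in $U$ from the origin. Whenever a coordinate reaches $\pm1$, freeze it and continue in the corresponding smaller subspace. Let $\chi\in[-1,1]^I$ be the position at time $4$, and let $f$ be the number of frozen coordinates. Then
$$|I|\ge\mathbb E|\chi|^2\ge4\big(\tfrac34|I|-\mathbb Ef\big).$$
Thus $\mathbb Ef\ge|I|/2$, and $f\ge|I|/4$ with probability at least $1/3$.

For each $x$, the martingale $\sum\chi_ia_i\hat g_i(x)$ has quadratic variation at most $16N^{-2}\operatorname{dist}(\hat g(x),W)^2$. By the Burkholder–Davis–Gundy and Markov inequalities, some outcome has $f\ge|I|/4$ and
$$\Big\|\sum\chi_ia_i\hat g_i\Big\|_q\le\frac CN\|\operatorname{dist}(\hat g,W)\|_q.$$
Change the sign of $\chi$ if necessary, so that at least $|I|/8$ coordinates equal $-1$. Replace $a_i$ by $(1+\chi_i)a_i$ for $i\in I$. ∎

*Proof of the left inequality in (3.1).* Iterate Proposition 6.10 until at most $n$ neurons remain. A dyadic range of $N$ requires $O(N^\zeta)$ steps. If $2\zeta<\gamma$, the errors therefore sum to at most
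$$Cn^{2\zeta-\alpha}\min\{m,n\}^{\alpha-\gamma}.\tag{6.13}$$
We have $\gamma=0$ only when $q=1$. In that case the same summation works for $m\le n$, and the zero approximant satisfies (6.13) for $m>n$.

For $\varepsilon=0$, (6.13) gives $r_*\ge\gamma$, as required. For $\varepsilon>0$, fix $\kappa>\overline\kappa(K)$. Split a target in $\mathcal A_\eta$ into dyadic layers $\tau/2<\theta_i\le\tau$. In each layer $\sum|a_i|\le\tau^\varepsilon$, and Corollary 6.2 allows $m=C_{K,\kappa}\tau^{-\kappa}$.

Discard the layers with $\tau^\varepsilon<n^{-\alpha}$, at total cost $O(n^{-\alpha})$. Give each of the other $O(\log n)$ layers about $cn/\log n$ neurons. By (6.13), the total error is at most
$$Cn^{3\zeta-\alpha}\sup_{\tau\le1}\tau^\varepsilon\min\{\tau^{-\kappa},n\}^{\alpha-\gamma}\le Cn^{3\zeta}\max\{n^{-\alpha},n^{-\gamma-\varepsilon/\kappa}\}.$$
Let $\zeta\downarrow0$ and $\kappa\downarrow\overline\kappa(K)$. The construction introduces no new neurons and does not increase the weighted sum. ∎

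## 7. Lower Bounds and Optimal Exponents

Put $m_n=\lceil C_d(n+1)\log(n+2)\rceil$, with $C_d$ large. The next lemma isolates the argument of [22, Proposition 7.1].

**Lemma 7.1.** *Let $D_1,\dots,D_m\subset K$ be disjoint sets of measure at least $v$, where $m\ge m_n$. For each $\sigma\in\{\pm1\}^m$, let $f_\sigma$ satisfy $\sigma_if_\sigma\ge h>0$ on $D_i$ for all $i$. Then some $f_\sigma$ has distance at least $h(mv/8)^{1/q}$ from $\Sigma_n$ in $L^q(\bigcup D_i,\mu)$.*

*Proof.* The signs of functions in $\Sigma_n$ have VC dimension $O((n+1)\log(n+2))$ [7]. By the Sauer–Shelah lemma, they produce at most $\frac12e^{m/8}$ patterns on any $m$ points. By Hoeffding's inequality, with probability at least $1/2$ a uniform $\sigma$ differs from every such pattern in at least $m/4$ places.

Fix any networks $S_\sigma$, and draw $x_i$ uniformly from $D_i$. The expected number of indices with $\operatorname{sign}S_\sigma(x_i)\ne\sigma_i$ is at least $m/8$. For some $\sigma$, the set where $|f_\sigma-S_\sigma|\ge h$ therefore has measure at least $mv/8$ in $\bigcup D_i$. ∎

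*Proof of the right inequality in (3.1).* *The interior term.* We may assume that $K$ contains $3B^d$, where $B^d$ is the unit ball. The weights of neurons with $|t|\le2$ are then bounded. We use the embedding of $H^{(d+3)/2}(B^d)$ into the unweighted ReLU variation space [16, Theorem 1]. It shows that every function of sufficiently small $H^{(d+3)/2}$ norm is an $L^2(B^d)$ limit of elements of $\mathcal A_\eta$.

Take $m=m_n$ disjointly supported translates $\psi_i$ of a fixed bump, rescaled to width $cm^{-1/d}$, inside $B^d$. The functions $f_\sigma=c'm^{-\alpha}\sum\sigma_i\psi_i$ have small $H^{(d+3)/2}$ norm, by interpolation between integer orders. Lemma 7.1 in $L^1$ gives $\mathcal E_n\ge cm_n^{-\alpha}$ for every $q\ge1$. Hence $r_*\le\alpha$.

*The boundary term.* If $\mathcal C_K(\tau)\ge Cm_n$, take $m=m_n$ caps from Corollary 6.2 and set
$$f_\sigma=\frac{\tau^{-\eta}}m\sum_i\sigma_i(2-y_i)_+\in\mathcal A_\eta.$$
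On $D_i=C_i^{1/2}$ only the $i$-th neuron is active, and $2-y_i\ge\frac1{2(d+1)}$. Lemma 7.1 gives
$$\mathcal E_n\ge c\,\tau^\varepsilon m_n^{-(1-1/q)}.\tag{7.1}$$

Bárány and Larman [5] proved that $\mathcal C_K(\tau)\ge c_d\log^{d-1}(1/\tau)$ for small $\tau$. Thus a suitable $\tau$ exists for every $n$, which settles the case $\varepsilon=0$.

Now let $\varepsilon>0$. If $\overline\kappa(K)=0$, nothing remains to be proved. Otherwise fix $0<\kappa<\overline\kappa(K)$. There are arbitrarily small $\tau$ with $\mathcal C_K(\tau)\ge\tau^{-\kappa}$. For each of them, apply (7.1) with the largest $n$ such that $Cm_n\le\tau^{-\kappa}$. This gives $r_*\le1-1/q+\varepsilon/\kappa$. Letting $\kappa\uparrow\overline\kappa(K)$ completes the proof of Theorem 3.1. ∎

*Proof of Theorem 3.2.* The two sides of (3.1) agree if $k=1$ or $q\le4$. They also agree if $\Gamma_d^*(q)\ge\alpha$. For $k\ge2$ and $q>4$,
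$$\alpha-\Gamma_d^*(q)=\frac{3k-d}{2dk}-\frac{k-2}{kq}.$$
If $d\not\equiv2\pmod3$, then $3k\le d$ and this is nonpositive. If $3k=d+1$, it is nonpositive for $q\le2d(k-2)=2d(d-5)/3$, and it never exceeds $1/(2dk)=3/(2d(d+1))$. ∎

## 8. A Counterexample in Dimension Five

*Proof of Theorem 3.3.* *Step 1. A model.* For symmetric matrices $X=(X_{ij})_{0\le i,j\le2}$, put $L(X)=X_{00}+X_{22}-X_{11}/100$. Let
$$K_0=\{X\succeq0:L(X)=1\}.$$
The positive definite matrix $E=\operatorname{diag}(1,200,1)$ satisfies $L(E)=0$. Taking $E$ as the vertical direction identifies $K_0$ with the epigraph of a Lipschitz convex function $u_0:\mathbb R^4\to\mathbb R$.

For $\omega\in S^1$ and $t\in\mathbb R$, let $\ell_{\omega,t}(X)=v^{\mathsf T}Xv$, where $v=(-t,\omega_1,\omega_2)$. Call $\ell=\ell_{\omega,t}$ *admissible* if $|\omega_2|\le|\omega_1|$ and $|t|\le2$. For such $\ell$ and $X\succeq0$, the Cauchy–Schwarz inequality gives $X_{11}\le12(\ell(X)+X_{00}+X_{22})$. Hence $\operatorname{tr}X\le C(L(X)+\ell(X))$.

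The caps $K_0\cap\{\ell\le1\}$ are therefore uniformly bounded, and $\min_{K_0}\ell=0$. On the cone over $K_0\cap\{\ell\le s\}$ with apex $0$, use an orthonormal basis containing $v/|v|$. One diagonal entry is then $O(s)$ and two off-diagonal entries are $O(\sqrt s)$. Thus
$$|K_0\cap\{\ell\le s\}|\le Cs^2\qquad(0<s\le1).\tag{8.1}$$

For small $\delta>0$, we use the *test points*
$$X(p,S)=\beta\begin{pmatrix}1&p^{\mathsf T}\\p&pp^{\mathsf T}+S\end{pmatrix},\qquad p\in\mathbb R^2,\ |p|\le1,\quad\delta^2I\preceq S\preceq2\delta^2I,$$
where $\beta\in[1/3,2]$ is determined by $L(X)=1$. This parametrization has Jacobian comparable to one. Test points lie at height at least $c\delta^2$ above the graph of $u_0$, and
$$\ell_{\omega,t}(X(p,S))=\beta\big((\omega\cdot p-t)^2+\omega^{\mathsf T}S\omega\big).$$
Fix $R\ge2$ such that the test points and the admissible caps $K_0\cap\{\ell\le1\}$ lie in $\frac12\mathcal B$, where $\mathcal B=\{(x,h):|x|\le R,\ |h|\le R\}$.

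*Step 2. A smooth body containing the model at many scales.* Let $u_1=\max\{u_0,A(|x_1|-2R)\}$, with $A$ large. Then $u_1=u_0$ for $|x|\le R+1$, and $u_1$ is affine on each of the two regions $\{\pm x_1\ge3R,\ |x|\le2|x_1|\}$.

Let $u^\delta$ be the convolution of $u_1$ with an even mollifier of radius $\delta^3$. It is smooth and convex, and $u_1\le u^\delta\le u_1+C\delta^3$. Put
$$\delta_j=2^{-j},\qquad r_j=\frac{\delta_j}{100R},\qquad U(x)=\sum_{j\ge1}\lambda_j\,u^{\delta_j}\Big(\frac{x-\delta_je_1}{r_j}\Big).$$
The convex function $U$ is $C^2$ if $\lambda_j=2^{-6j}$, and $C^\infty$ if $\lambda_j=2^{-j^2}$. On the ball $|x-\delta_je_1|\le Rr_j$, every summand except the $j$-th is affine.

Take a smooth convex nondecreasing function $\Phi$ that vanishes exactly on $(-\infty,M]$, with $M$ large, and define
$$K=\{(x,h):U(x)-h+\Phi(|x|^2+h^2)\le0\}.$$
The defining function is convex and coercive, and it takes negative values. So $K$ is a convex body whose boundary is as smooth as $U$.

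For each $j$, some affine image $K_j$ of $K$ agrees with the epigraph of $u^{\delta_j}$ inside $\mathcal B$, and
$$J:=|K_j|^{-1}\asymp\lambda_j\delta_j^4.$$
Fix a large $j$, write $\delta=\delta_j$, and work on $K_j$, which has the same errors $\mathcal E_n$ as $K$. It contains all test points. For admissible $\ell$, the convex set $K_j\cap\{\ell\le1\}$ meets $\mathcal B$ but not $\partial\mathcal B$, so it lies in $K_0$.

By (8.1), for $s\le1$ and $\eta\ge0$, the neuron $(1-\ell/s)_+$ is either zero on $K_j$ or has weighted sum at most $C(Js^2)^\eta$. We also have
$$e^{-\ell/\delta^2}=\int_0^\infty\Big(1-\frac{\ell}{s\delta^2}\Big)_+se^{-s}\,ds.$$
Truncating the integral at $s=\delta^{-2}$ shows that $e^{-\ell/\delta^2}$ lies within $Ce^{-c/\delta^2}$ of $CJ^\eta\delta^{4\eta}\mathcal A_\eta$ in the uniform norm.

*Step 3. Targets with prescribed signs.* Choose a nonzero Schwartz function $\psi$ on $\mathbb R^2$ such that $\widehat\psi$ is even, nonnegative and supported in $\{1\le|\xi|\le2,\ |\xi_2|\le|\xi_1|\}$. Let $p_1,\dots,p_m$ be the points of $A_1\delta\mathbb Z^2$ in the disk of radius $1/2$, where $A_1$ is a large constant. Thus $m\asymp\delta^{-2}$. For $\sigma\in\{\pm1\}^m$, put
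$$f_\sigma(p)=\sum_i\sigma_i\psi\Big(\frac{p-p_i}\delta\Big),\qquad c_\sigma(\omega,t)=\frac1\delta\int_{\mathbb R}\widehat f_\sigma(\rho\omega)e^{\mathrm i\rho t}|\rho|\,d\rho.$$
The function $c_\sigma$ is real and vanishes unless $|\omega_2|\le|\omega_1|$. Plancherel's theorem gives $\|c_\sigma\|_2^2\le C\delta^{-3}\|f_\sigma\|_2^2\le C\delta^{-3}$. Define
$$F_\sigma(X)=\int_{S^1}\int_{\mathbb R}c_\sigma(\omega,t)\,e^{-\ell_{\omega,t}(X)/\delta^2}\,dt\,d\omega.$$
At test points, the range $|t|>2$ contributes an exponentially small amount. By Step 2, $F_\sigma$ therefore agrees at test points, up to $o(1)$, with an element of $CJ^\eta\delta^{4\eta-3/2}\mathcal A_\eta$.

Evaluating the Gaussian integral in $t$ gives
$$F_\sigma(X(p,S))=\sum_i\sigma_i\Psi_{\beta,S}\Big(\frac{p-p_i}\delta\Big),$$
where
$$\Psi_{\beta,S}(v)=2\sqrt{\frac\pi\beta}\int\widehat\psi(\xi)\exp\Big(-\frac{|\xi|^2}{4\beta}-\frac{\beta\,\xi^{\mathsf T}S\xi}{\delta^2|\xi|^2}\Big)e^{\mathrm i\xi\cdot v}\,d\xi.$$
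These functions form a bounded family in the Schwartz class, and $\Psi_{\beta,S}(0)\ge c>0$. For $A_1$ large, it follows that $\sigma_iF_\sigma\ge c/2$ on the set $D_i$ of test points with $|p-p_i|\le c'\delta$.

Each $D_i$ has relative volume comparable to $J\delta^8$. For $n\asymp\delta^{-2}/\log(1/\delta)$ with $m_n\le m$, Lemma 7.1 yields
$$\mathcal E_n\ge cJ^{-\eta}\delta^{3/2-4\eta}(J\delta^6)^{1/q}=cJ^\varepsilon\delta^{3/2+2/q+4\varepsilon}.$$
For the $C^2$ body we have $J\asymp\delta^{10}$, and letting $j\to\infty$ gives $r_*\le\frac34+\frac1q+7\varepsilon$. For $\varepsilon=0$ the factor $J^\varepsilon$ equals one, which proves the assertion for the $C^\infty$ body. ∎
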